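# Conservation and Anomaly of the Hamiltonian in Infinite-Dimensional Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the vanishing of the Hamiltonian for autonomous semilinear control systems in Hilbert space with an arbitrary strongly continuous semigroup. For free-time problems with a closed convex target and a finite codimension condition, we obtain a multiplier whose Hamiltonian is nonnegative whenever the state lies in the domain of the generator, and zero whenever state and cost have a one-sided derivative. This does not follow from the rest of the maximum principle. Under a condition on the nonlinear terms, the Hamiltonian of an extremal is nondecreasing where it exists, and it exists and is constant between any two regular times. We verify the condition for linear systems and for certain semilinear wave problems. For the time optimal problem from the origin for an exactly controllable linear system with controls in a ball, the Hamiltonian can be made to vanish at every target in the domain of the generator (with optimal time at least the controllability time) if and only if the semigroup is a group.

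**Key words.** Maximum principle, Hamiltonian, Free-time problems, Time optimal controls, Finite codimension, Mild solutions.

## 1. Introduction

The subject of this paper is the *free-time problem* for the system

$$y'(t)=Ay(t)+f(y(t),u(t)),\qquad y(0)=y^0, \tag{1.1}$$

where $A$ generates a strongly continuous semigroup $S(t)$ in a Hilbert space $E$: among all $T>0$ and all controls with values in $U$ such that $y(T)\in Y$, minimize $\int_0^Tf_0(y(t),u(t))\,dt$. Put

$$H(y,p,v)=\mu f_0(y,v)+\langle p,f(y,v)\rangle,\qquad h(y,p)=\inf_{v\in U}H(y,p,v). \tag{1.2}$$

In finite dimension, Pontryagin's theorem [P] attaches to each solution a multiplier $(\mu,z)\ne0$, $\mu\ge0$, and makes three assertions:

$$-p'(t)=A^*p(t)+H_y(y(t),p(t),u(t)),\qquad p(T)=z, \tag{1.3}$$

$$H(y(t),p(t),u(t))=h(y(t),p(t))\quad\text{a.e.}, \tag{1.4}$$

$$\langle p(t),Ay(t)\rangle+h(y(t),p(t))=0. \tag{1.5}$$

Fattorini and Frankowska [FF] proved the first two for arbitrary semigroups under a finite codimension hypothesis. They left out the third, which is the only one that uses the freedom of $T$, and explained why in [FF, Remark 4.5]. The term $\langle p,Ay\rangle$ has no meaning for mild solutions in general. When it has one, nothing ties (1.5) to the multiplier produced by their theorem.

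We define the *Hamiltonian* by

$$\mathcal H(t)=\frac{d}{d\tau}\Big|_{\tau=0+}\langle p(t),S(\tau)y(t)\rangle+h(y(t),p(t)) \tag{1.6}$$

whenever the derivative exists. This is the usual expression if $y(t)\in D(A)$ or $p(t)\in D(A^*)$. Our results are the following.

(a) Let $Y$ be closed and convex and assume finite codimension. Then the multiplier can be chosen so that $\mathcal H(t)\ge0$ whenever $y(t)\in D(A)$, with equality whenever state and cost have a one-sided derivative at $t$ (Theorem 3.1). The semigroup is arbitrary, and no convexity in $u$ is needed.

(b) Suppose that a solution of (1.1), (1.3), (1.4) satisfies condition (2.7) on the nonlinear terms. Then $\mathcal H$ is nondecreasing where it exists. If the initial and final times are regular, for instance if $S(t)$ is a group and both endpoints lie in $D(A)$, then $\mathcal H$ exists at *every* time and is constant (Theorem 2.2). Section 4 verifies (2.7) for several classes of systems and obtains (1.5) at all times for some of them.

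(c) The inequality in (a) can be strict at $t=T$. For exactly controllable linear time optimal problems, $\mathcal H(T)=0$ is a valid necessary condition exactly when $S(t)$ is a group (Theorem 5.2 gives the precise setting). For the transport equation with a smooth target, the Hamiltonian of the optimal control can grow linearly in time (Example 5.4).

(d) In finite dimension, constancy of $\mathcal H$ follows from (1.3) and (1.4). In infinite dimension it does not, even for a unitary group and smooth endpoints (Theorem 6.1). Thus (a) is an independent necessary condition.

The proofs of (1.5) that we know use differentiability of the state or costate, or a regularization. See [F1], [RZ] and [BP] for special classes and parabolic equations, and [KW] for the linear wave equation. Later work on finite codimension [LY], [LLZ], [LLZZ] is concerned with the nontriviality of $(\mu,z)$. In two respects Theorem 3.1 asks more than [FF]: $\partial_yf$ is continuous in norm, and $Y$ is convex. We treat general closed targets only under an exact penalization hypothesis (Theorem 3.5).

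Several ideas are borrowed. Insertion and deletion of time intervals go back to [P]. In Section 3 we combine them with a Lyusternik iteration [DMO], distributed spike variations [LY], and Brouwer's theorem as in [H]. Section 2 is modeled on the energy balance for weak solutions of the Euler equations [CET], [DR]; here the minimum condition gives the defect a sign. Difference quotients in time were used for the regularity of linear controls in [EZ]. Lemma 5.1 is a form of known facts on exact controllability and one-sided invertible semigroups [LW], [Z]. Translation semigroups are a familiar source of examples for the time optimal problem [F2].

## 2. The Hamiltonian of an Extremal

Throughout, $E$ and $F$ are real separable Hilbert spaces, $U\subset F$ is bounded, and controls are measurable $U$-valued functions. The functions $f,f_0$ and their Fréchet derivatives $\partial_yf,\partial_yf_0$ are continuous in norm on $E\times U$ and bounded on bounded sets. The two derivatives are uniformly continuous in $y$ on bounded sets, uniformly in $u$. All solutions are mild solutions.

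We use two standard facts. First, $\|S(\tau)x-x\|=O(\tau)$ if and only if $x\in D(A)$ [EN, Section II.5]. Second, if $y'=Ay+\phi$ and $-p'=A^*p+\psi$ with $\phi,\psi$ integrable, then $\langle p,y\rangle$ is absolutely continuous and

$$\langle p,y\rangle'=\langle p,\phi\rangle-\langle\psi,y\rangle. \tag{2.1}$$

An *extremal* is a solution of (1.1), (1.3), (1.4) in $[0,T]$. It need not be optimal. For $\tau>0$ write $\delta y(t)=y(t+\tau)-y(t)$, and similarly $\delta p$, $\delta u$. Define

$$\mathcal H_\tau(t)=\tau^{-1}\langle p(t),S(\tau)y(t)-y(t)\rangle+h(y(t),p(t)),$$

so that $\mathcal H=\lim_{\tau\to0}\mathcal H_\tau$. For $0\le t\le T-\tau$ define also

$$\mathcal H^+_\tau(t)=\frac1\tau\Big(\langle p(t),\delta y(t)\rangle+\mu\int_t^{t+\tau}f_0(y,u)\,ds\Big),\qquad \mathcal H^-_\tau=\mathcal H^+_\tau+\frac{\langle\delta p,\delta y\rangle}{\tau}. \tag{2.2}$$

Finally, introduce the *excess* and the *remainder*

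$$W(s,t)=H(y(s),p(s),u(t))-h(y(s),p(s))\ge0, \tag{2.3}$$

$$\begin{aligned}r(s,t)={}&H(y(t),p(s),u(t))-H(y(s),p(s),u(t))\\&-\langle H_y(y(s),p(s),u(s)),\,y(t)-y(s)\rangle.\end{aligned} \tag{2.4}$$

**Lemma 2.1.** *For every extremal, $\mathcal H^\pm_\tau$ are absolutely continuous and*

$$\tau\frac{d}{dt}\mathcal H^+_\tau(t)=(W+r)(t,t+\tau),\qquad \tau\frac{d}{dt}\mathcal H^-_\tau(t)=-(W+r)(t+\tau,t). \tag{2.5}$$

*Moreover, as $\tau\to0$, uniformly for $|s-t|\le\tau$,*

$$\mathcal H^+_\tau(s)-\mathcal H_\tau(t)\to0. \tag{2.6}$$

**Proof.** Abbreviate $f(t)=f(y(t),u(t))$ and $H_y(t)=H_y(y(t),p(t),u(t))$. The function $\delta y$ is a mild solution with source $f(t+\tau)-f(t)$. Apply (2.1) to $p(\cdot),\delta y$ and to $p(\cdot+\tau),\delta y$. Adding the derivative of the integral in (2.2) and using (1.4), we obtain (2.5).

By variation of constants,

$$\langle p(t),\delta y(t)\rangle=\langle p(t),(S(\tau)-I)y(t)\rangle+\int_t^{t+\tau}\langle S(t+\tau-s)^*p(t),f(s)\rangle\,ds.$$

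The range of $p$ is compact and $S(\cdot)^*$ is strongly continuous, so the integrand is $\langle p(s),f(s)\rangle+o(1)$ uniformly. The function $h$ is Lipschitz on bounded sets. Hence (1.4) gives $\mathcal H^+_\tau-\mathcal H_\tau\to0$ uniformly. By (2.1) again,

$$\frac d{dt}\langle p,(S(\tau)-I)y\rangle=\langle(S(\tau)^*-I)p,f\rangle-\langle H_y,(S(\tau)-I)y\rangle,$$

which tends to zero uniformly. Thus $\mathcal H_\tau$ changes by $o(1)$ over intervals of length $\tau$, and (2.6) follows. ■

The generator does not appear on the right of (2.5), and $W$ has a sign. We say that the extremal has *no nonlinear flux* if

$$\int_0^{T-\tau}\big(|r(t,t+\tau)|+|r(t+\tau,t)|\big)\,dt=o(\tau). \tag{2.7}$$

If $f$ and $f_0$ are sums of an affine function of $y$ and a function of $u$, then $r=0$.

Call $t$ *regular* if one of the following holds:

(R1) $t<T$ and $y(t)\in D(A)$;

(R2) $t>0$ and $p(t)\in D(A^*)$;

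(R3) $t=T$, $y(T)\in D(A)$, and $S(\cdot)$ extends to a group.

**Theorem 2.2.** *Let an extremal satisfy* (2.7).

(a) *Uniformly for $0\le a\le b\le T$,*

$$\mathcal H_\tau(b)-\mathcal H_\tau(a)=\frac1\tau\int_{[a,b]\cap[0,T-\tau]}W(t,t+\tau)\,dt+o(1). \tag{2.8}$$

*In particular, $\mathcal H$ is nondecreasing on the set where it exists.*

(b) *If $a<b$ are regular, then $\mathcal H_\tau\to\mathcal H(a)$ uniformly in $[a,b]$. Thus the Hamiltonian exists at every point of $[a,b]$ and is constant there.*

**Proof.** Part (a) follows from the first identity in (2.5), together with (2.6) and (2.7).

Let $t$ be regular. Put $t_\tau=t$ in case (R1) and $t_\tau=t-\tau$ otherwise. Variation of constants gives $\delta y(t_\tau)=O(\tau)$ in cases (R1) and (R3), and $\delta p(t_\tau)=O(\tau)$ in case (R2). In all cases $\langle\delta p,\delta y\rangle(t_\tau)=o(\tau)$. By (2.2) and (2.6), $\mathcal H^-_\tau(t_\tau)\to\mathcal H(t)$.

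The second identity in (2.5) gives $\mathcal H^-_\tau(b_\tau)\le\mathcal H^-_\tau(a_\tau)+o(1)$, so $\mathcal H(b)\le\mathcal H(a)$. On the other hand, by (a),

$$\mathcal H_\tau(a)-o(1)\le\mathcal H_\tau(t)\le\mathcal H_\tau(b)+o(1)\qquad(a\le t\le b).$$

This proves (b). ■

**Remark 2.3.** The target plays no role here. Theorem 2.2 therefore applies to the extremals that [FF] provides for arbitrary closed targets, whenever our standing hypotheses and (2.7) hold.

## 3. The Maximum Principle for Free Time

Let $\bar u$ be optimal for the free-time problem, with arrival time $T$, trajectory $\bar y$ and cost $m$. We adjoin the accumulated cost to the state, writing

$$X=\mathbb R\times E,\quad \mathbf x=(y_0,y),\quad \mathbf A\mathbf x=(0,Ay),\quad \mathbf f=(f_0,f),\quad \mathbf Y=(-\infty,m]\times Y.$$

Let $\mathbf S(t,s)$ be the evolution operator of $\mathbf A+\partial_{\mathbf x}\mathbf f(\bar{\mathbf x}(t),\bar u(t))$. Equation (1.3) then says that $(\mu,p(s))=\mathbf S(T,s)^*(\mu,z)$. Let $R$ be the set of vectors

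$$\int_0^T\mathbf S(T,s)\{\mathbf f(\bar{\mathbf x}(s),v(s))-\mathbf f(\bar{\mathbf x}(s),\bar u(s))\}\,ds, \tag{3.1}$$

where $v$ is any control, and put

$$\Delta=R-\{\mathbf y-\bar{\mathbf x}(T);\ \mathbf y\in\mathbf Y,\ \|\mathbf y-\bar{\mathbf x}(T)\|\le1\}.$$

This set is bounded and contains $0$. We use the notion of finite codimension of [FF], imposed at $\bar u$ only, as in [LY]:

(FC) *There is a closed subspace $Z\subset X$ of finite codimension such that the orthogonal projection of $\overline{\operatorname{conv}}\,\Delta$ into $Z$ has an interior point in $Z$.*

**Theorem 3.1.** *Let $Y$ be closed and convex and assume* (FC). *Then there is $(\mu,z)\ne0$, with $\mu\ge0$ and $\langle z,y-\bar y(T)\rangle\le0$ for $y\in Y$, such that* (1.3) *and* (1.4) *hold and*

(a) *$\mathcal H(t)\ge0$ for every $t\in[0,T]$ with $\bar y(t)\in D(A)$;*

(b) *$\mathcal H(t)=0$ for every $t\in[0,T]$ at which $\bar{\mathbf x}$ has a right or a left derivative.*

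The right derivative exists if $\bar y(t)\in D(A)$ and $t$ is a right Lebesgue point of $\mathbf f(\bar{\mathbf x},\bar u)$. For a group, the same is true on the left.

The multiplier rule of [FF] uses variations that exist along a sequence of neighboring controls. Time variations need not do so, since the neighboring trajectories may leave $D(A)$. They are differentiable at $\bar u$ and only continuous elsewhere, and the proof has to work with this.

A *process* is a pair $\pi=(\sigma,u)$, where $u$ is a control on $[-1,T]$ and the trajectory $\mathbf x(\cdot,\pi)$ leaves $(0,y^0)$ at time $\sigma$. We extend the trajectory by a constant for $t<\sigma$. Thus all processes *end* at time $T$. Put

$$d(\pi,\pi')=|\sigma-\sigma'|+\int_{-1}^T\min(1,\|u-u'\|)\,ds,$$

and let $\bar\pi=(0,\bar u)$, with $\bar u$ extended by a fixed value of $U$. By Gronwall's inequality and dominated convergence, the trajectory exists for $\pi$ near $\bar\pi$ and depends continuously on $\pi$ in the uniform norm. The functions $\mathbf f$ and $\partial_{\mathbf x}\mathbf f$ along the process depend continuously on $\pi$ in $L^1$.

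Let $\mathcal V$ be the set of vectors $\mathbf S(T,t)k$ of the following two kinds:

(I) $\bar y(t)\in D(A)$ and $k=\mathbf A\bar{\mathbf x}(t)+\mathbf f(\bar{\mathbf x}(t),v)$ with $v\in U$;

(II) $-k$ is a right or left derivative of $\bar{\mathbf x}$ at $t$.

**Lemma 3.2.** *Let $\zeta_1,\dots,\zeta_n\in\mathcal V$ be distinct. For small $\tau\in[0,\infty)^n$ there are processes $\pi_\tau$, continuous in $\tau$, with $\pi_0=\bar\pi$ and*

$$\mathbf x(T,\pi_\tau)=\bar{\mathbf x}(T)+\sum_i\tau_i\zeta_i+o(|\tau|).$$

**Proof.** Write $\zeta_i=\mathbf S(T,t_i)k_i$ with $t_1\le\dots\le t_n$. For type (I), insert in $\bar u$ at $t_i$ an interval of length $\tau_i$ on which the control is $v_i$. For type (II), delete $[t_i,t_i+\tau_i]$ or $[t_i-\tau_i,t_i]$. At a common time, perform the left deletion first, then the insertions, then the right deletion. Translate the resulting control so that it ends at $T$. Continuity in $\tau$ follows from continuity of translations in $L^1$.

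Compare the new trajectory with $\bar{\mathbf x}$ at the corresponding unshifted time. Suppose that just before the $i$th operation the deviation is

$$w=\sum_{j<i}\tau_j\mathbf S(t_i,t_j)k_j+o(|\tau|).$$

Its main part is a combination of finitely many fixed vectors. By strong continuity, the semigroup and the evolution operator change it only by $o(|\tau|)$ over times $O(|\tau|)$.

An insertion therefore takes $\bar{\mathbf x}(t_i)+w$ to $\bar{\mathbf x}(t_i)+w+\tau_ik_i+o(|\tau|)$. A deletion leaves the state unchanged and moves the comparison point by $-\tau_ik_i+o(\tau_i)$. In both cases the deviation becomes $w+\tau_ik_i+o(|\tau|)$. Between operations the two trajectories use the same control, so the deviation is propagated by $\mathbf S(t,s)$ with error $o(|\tau|)$. Induction on $i$ ends the proof. ■

**Lemma 3.3.** *For every $\kappa>0$ there is $\beta>0$ with the following property. Let $\Theta$ be a compact metric space and $\theta\mapsto\pi_\theta$ a continuous family with $d(\pi_\theta,\bar\pi)\le\beta$. Let $\xi_1,\dots,\xi_n\in R$, let $\alpha_j\ge0$ be continuous on $\Theta$ with $\sum\alpha_j=1$, and let $0<\eta\le\beta$. Then there is a continuous family $\pi'_\theta$, obtained by changing each control on a set of measure at most $T\eta$, such that*

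$$\Big\|\mathbf x(T,\pi'_\theta)-\mathbf x(T,\pi_\theta)-\eta\sum_j\alpha_j(\theta)\xi_j\Big\|\le\kappa\eta. \tag{3.2}$$

**Proof.** Let $v_j$ be a control giving $\xi_j$ in (3.1). Divide $[\beta,T]$ into $N$ equal intervals. In each, mark off consecutive subintervals of relative lengths $\eta\alpha_1(\theta),\dots,\eta\alpha_n(\theta)$, and let $e_j(\theta)$ be the union of the $j$th ones. Put $u'_\theta=v_j$ on $e_j(\theta)$ and $u'_\theta=u_\theta$ elsewhere. This family is continuous. For $\phi$ in a compact subset of $L^1$, scalar or vector valued,

$$\int_{e_j(\theta)}\phi\,ds\to\eta\alpha_j(\theta)\int_\beta^T\phi\,ds\qquad(N\to\infty) \tag{3.3}$$

uniformly in $\theta$ and $\phi$, as one sees by approximating with continuous functions.

Let $\mathbf x_\theta,\mathbf x'_\theta$ be the two trajectories and $w=\mathbf x'_\theta-\mathbf x_\theta$. Then $w=0$ before time $\beta$, and $\|w\|\le C\eta$. Below, $o(1)$ tends to zero with $\beta$, independently of all other data. The source in the equation for $w$ is the sum of two terms.

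The first is $\mathbf f(\mathbf x'_\theta,u_\theta)-\mathbf f(\mathbf x_\theta,u_\theta)$. It differs from $\partial_{\mathbf x}\mathbf f(\bar{\mathbf x},\bar u)w$ by $o(1)\eta$ in $L^1$.

The second is $\mathbf f(\mathbf x'_\theta,u'_\theta)-\mathbf f(\mathbf x'_\theta,u_\theta)$, which vanishes outside the sets $e_j(\theta)$. On $e_j(\theta)$ it differs from $\mathbf f(\bar{\mathbf x},v_j)-\mathbf f(\bar{\mathbf x},\bar u)$ by at most $o(1)+\gamma_\theta$, where

$$\gamma_\theta=\|\mathbf f(\bar{\mathbf x},u_\theta)-\mathbf f(\bar{\mathbf x},\bar u)\|.$$

The functions $\gamma_\theta$ form a compact subset of $L^1$ and have norm $o(1)$.

Represent $w(T)$ by means of $\mathbf S(T,s)$, and apply (3.3) to the $\gamma_\theta$ and to the $n$ integrands in (3.1). For large $N$ the left side of (3.2) is $o(1)\eta$; the omitted interval $[0,\beta]$ contributes at most $C\beta\eta$. ■

**Proof of Theorem 3.1.** Let $K$ be the convex cone generated by $\Delta\cup\mathcal V$. The main point is that $K$ is not dense in $X$. Suppose that it is.

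*Step 1. Moves.* For a process $\pi$ and $\mathbf y\in\mathbf Y$ put $G=\mathbf x(T,\pi)-\mathbf y$. Let $(\pi_\theta,\mathbf y_\theta)$ be a continuous family within $\beta$ of $(\bar\pi,\bar{\mathbf x}(T))$, and let $\chi_j=\xi_j-(\mathbf y_j-\bar{\mathbf x}(T))\in\Delta$. Apply Lemma 3.3, and replace $\mathbf y_\theta$ by $(1-\eta)\mathbf y_\theta+\eta\sum\alpha_j(\theta)\mathbf y_j\in\mathbf Y$. Given $\kappa$, for $\beta$ small enough the new family satisfies

$$\Big\|G'-G-\eta\sum_j\alpha_j(\theta)\chi_j\Big\|\le\kappa\eta.$$

We call this a *move of size $\eta$ and accuracy $\kappa$*. It changes the controls on sets of measure at most $T\eta$, and the points $\mathbf y_\theta$ by at most $2\eta$.

*Step 2. Normalization.* Let $c$ be the interior point in (FC) and $e_0=(1,0)$. Replace $Z$ by $Z\cap\{c,e_0\}^\perp$, and let $\Pi$ be the orthogonal projection into it. Then $e_0\in Z^\perp$, and $\Pi(\overline{\operatorname{conv}}\,\Delta)$ contains the closed ball of $Z$ with center $0$ and some radius $\rho>0$. Put $L=\sup_{\chi\in\Delta}\|\chi\|+\rho/4$, and fix $\kappa>0$ with

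$$(3+6L/\rho)\kappa\le1. \tag{3.4}$$

Let $\Theta$ be a simplex in the finite-dimensional space $Z^\perp$ that contains the ball of $Z^\perp$ with center $-e_0$ and radius $1$.

*Step 3. An approximate solution.* Approximate each vertex of $\Theta$ within $\kappa$ by an element of $K$, and interpolate affinely. Since $0\in\Delta$, we obtain

$$\Big\|\theta-\sum_i\tau_i(\theta)\zeta_i-M\sum_j\alpha_j(\theta)\chi_j\Big\|\le\kappa\qquad(\theta\in\Theta),$$

with $\zeta_i\in\mathcal V$, $\chi_j\in\Delta$, a constant $M>0$, continuous $\tau_i,\alpha_j\ge0$, and $\sum\alpha_j=1$. Start from the processes $\pi_{\varepsilon\tau(\theta)}$ of Lemma 3.2 and $\mathbf y_\theta=\bar{\mathbf x}(T)$. Make a move of size $M\varepsilon$ and accuracy $\kappa/M$. For small $\varepsilon$ this gives a continuous family with

$$\|G(\theta)-\varepsilon\theta\|\le3\kappa\varepsilon. \tag{3.5}$$

The family tends uniformly to $(\bar\pi,\bar{\mathbf x}(T))$ as $\varepsilon\to0$.

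*Step 4. Removal of the infinite-dimensional error.* Suppose a family satisfies $\|\Pi G\|\le\rho\eta$. By Step 2 and a partition of unity, there are finitely many $\chi_j\in\Delta$ and continuous weights $\alpha_j$ such that

$$\Big\|\Pi\sum_j\alpha_j(\theta)\chi_j+\eta^{-1}\Pi G(\theta)\Big\|\le\rho/4.$$

A move of size $\eta$ and accuracy $\rho/4$ gives $\|\Pi G'\|\le\rho\eta/2$ and $\|G'-G\|\le L\eta$.

Begin with $\eta_0=3\kappa\varepsilon/\rho$ and repeat with $\eta_n=2^{-n}\eta_0$. For small $\varepsilon$ all these families stay in the neighborhood required for accuracy $\rho/4$. Since $\sum\eta_n<\infty$, for each $\theta$ the sequence of controls is eventually constant at almost every time. The families converge uniformly to a continuous family with $\Pi G=0$. By (3.4) and (3.5), the limit satisfies $\|G(\theta)-\varepsilon\theta\|\le\varepsilon$.

*Step 5. Contradiction.* The continuous map $\theta\mapsto\theta-G(\theta)/\varepsilon-e_0$ sends $\Theta$ into itself. At a fixed point, $G=-\varepsilon e_0$. The corresponding process hits $Y$ with cost at most $m-\varepsilon$. Since the system is autonomous, this contradicts optimality.

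*Step 6. The multiplier.* Hence some $(\mu,z)\ne0$ is nonnegative on $K$. The part of $\Delta$ coming from $\mathbf Y$ gives $\mu\ge0$ and the inequality for $z$. Nonnegativity on $R$ gives (1.4): use controls equal to a constant $v$ on a measurable set and to $\bar u$ elsewhere, with $v$ in a countable dense subset of $U$. The vectors of type (I) give (a).

Let $\bar{\mathbf x}$ have a one-sided derivative $k$ at $t$. According to the side, $S(\tau)\bar y(t)-\bar y(t)$ equals $\delta\bar y(t)+O(\tau)$ or $S(\tau)\delta\bar y(t-\tau)+O(\tau)$. It is therefore $O(\tau)$, so $\bar y(t)\in D(A)$ and $\mathcal H(t)\ge0$. By (2.2) and (2.6), $\mathcal H(t)=\langle(\mu,p(t)),k\rangle$. The vector of type (II) shows that this is at most zero. ■

**Remark 3.4.** For a fixed-time problem, adjoin a clock to the state and use the target $Y\times\{T\}$. Condition (FC) is unaffected. If $\bar{\mathbf x}$ has a one-sided derivative somewhere, we obtain $(\mu,z)\ne0$ and a constant that replaces $0$ in (a) and (b). Under the same proviso, Theorem 3.1 yields $z\ne0$ for the time optimal problem, since $z=0$ would give $\mu=\mathcal H=0$.

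**Theorem 3.5.** *Let $Y$ be any closed set. Assume that, for some $M$, the process $\bar\pi$ is a local minimum for $d$ of $y_0(T)+M\operatorname{dist}(y(T),Y)$. Then* (1.3), (1.4) *and conclusions* (a), (b) *of Theorem 3.1 hold with $\mu=1$ and with $z$ in the Clarke normal cone to $Y$ at $\bar y(T)$. Condition* (FC) *is not needed.*

**Proof.** Let $(\xi_0,\xi)$ belong to the convex cone generated by $R\cup\mathcal V$. Lemmas 3.2 and 3.3 give processes tending to $\bar\pi$ with endpoints $\bar{\mathbf x}(T)+\varepsilon(\xi_0,\xi)+o(\varepsilon)$. Hence the continuous sublinear function $\xi_0+MD(\xi)$ is nonnegative on this cone, where $D$ is Clarke's directional derivative of $\operatorname{dist}(\cdot,Y)$ at $\bar y(T)$. By the Hahn–Banach theorem it has a linear minorant $(1,z)$ that is nonnegative on the cone. Then $z$ is a Clarke normal [C, Section 2.4], and Step 6 applies. ■

We do not know whether (FC) can be adapted to general closed targets without such a hypothesis. Fixed point arguments and Clarke cones are incompatible in general [B].

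## 4. Systems without Nonlinear Flux

Fix $\lambda$ in the resolvent set of $A$ and put $\|w\|_{-1}=\|(\lambda-A)^{-1}w\|$. Every trajectory satisfies

$$\|y(t)-y(s)\|_{-1}\le C|t-s|. \tag{4.1}$$

**Theorem 4.1.** *An extremal satisfies* (2.7) *in each of the following cases.*

(a) *$y\in W^{1,1}(0,T;E)$.*

(b) *$f=g(y)+b(u)$ and $f_0=g_0(y)+b_0(u)$; for some continuous seminorm $|\cdot|_*$, the first-order Taylor remainders of $g$ and $g_0$ with increment $w$ are $O(|w|_*^2)$ on bounded sets; and*

$$\int_0^{T-\tau}|\delta y|_*^2\,dt=o(\tau). \tag{4.2}$$

*Condition* (4.2) *holds for every trajectory if $|w|_*^2\le C\|w\|\,\|w\|_{-1}$.*

**Proof.** In case (a), the mean value theorem bounds the integrand of (2.7) by $\omega_\tau(t)\|\delta y(t)\|$, where $\omega_\tau$ is bounded and tends to zero in measure. Since $\delta y/\tau$ converges in $L^1$, (2.7) follows. In case (b), the terms containing the control cancel in (2.4), and $|r(s,t)|\le C|y(t)-y(s)|_*^2$. The last assertion follows from (4.1) and the uniform continuity of $y$. ■

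The next result assumes no regularity of the trajectory in the open interval, and allows the control to enter nonlinearly. The regularity that is needed comes out of (2.5).

**Theorem 4.2.** *Let $f,f_0$ be of class $C^2$ on $E\times F$. Consider an extremal such that*

(i) *$y(0)\in D(A)$, and either $y(T)\in D(A)$ or $p(T)\in D(A^*)$;*

(ii) *for some $\gamma>0$, almost every $t$, and all $v\in U$,*

$$H(y(t),p(t),v)-h(y(t),p(t))\ge\gamma\|v-u(t)\|^2;$$

(iii) *the operators $H_{yy}$ and $H_{yu}$ are compact along the extremal.*

*Then $u$ agrees almost everywhere with a continuous function, $y$ is Hölder continuous with exponent $1/2$, and* (2.7) *holds.*

**Proof.** By (1.4) and the continuity of $y$ and $p$, $W(s,t)\to0$ uniformly as $t-s\to0$ within a set of full measure. By (ii), $u$ is uniformly continuous on such a set. Thus $(y,p,u)$ may be regarded as a continuous curve in $E\times E\times F$.

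Along this curve $H_{yy}$ and $H_{yu}^*$ form norm-compact families of compact operators. For any operator $J$ in these families and any $\varepsilon>0$,

$$\|Jw\|\le\varepsilon\|w\|+C_\varepsilon\|w\|_{-1},$$

with $C_\varepsilon$ independent of $J$. Indeed, a bounded sequence with $\|w_n\|_{-1}\to0$ converges weakly to zero. Taylor's formula gives

$$r(t,t+\tau)=\langle\tfrac12H_{yy}\delta y+H_{yu}\delta u,\delta y\rangle+o(1)\big(\|\delta y\|^2+\|\delta u\|^2\big),$$

and similarly for $r(t+\tau,t)$. In view of (4.1), for every $\varepsilon>0$ and all small $\tau$,

$$|r(t,t+\tau)|+|r(t+\tau,t)|\le\varepsilon\big(\|\delta y\|^2+\|\delta u\|^2\big)+C_\varepsilon\tau^2. \tag{4.3}$$

Let $I_\tau=\int_0^{T-\tau}\|\delta u\|^2dt$. Since $\delta y(0)=O(\tau)$, Gronwall's inequality gives

$$\sup_t\|\delta y(t)\|^2\le C(\tau^2+I_\tau). \tag{4.4}$$

By (i) and (2.6), $\mathcal H^+_\tau(0)$ and $\mathcal H^+_\tau(T-\tau)$ are bounded. Integrate the first identity in (2.5) and use (ii), (4.3) and (4.4):

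$$\gamma I_\tau\le C\tau+C\varepsilon I_\tau+C_\varepsilon\tau^2,$$

where $C$ does not depend on $\varepsilon$. Hence $I_\tau=O(\tau)$, and (4.4) gives the Hölder estimate. The integral in (2.7) is now at most $C\varepsilon\tau+C_\varepsilon\tau^2$ for every $\varepsilon$. ■

Condition (ii) holds if $\mu>0$, $U$ is convex, $f$ is affine in $u$, and $f_0$ is strongly convex in $u$. It also holds for the time optimal problem with $f=g(y)+Bu$ and $U$ the unit ball, provided that $B^*p$ has no zero.

**Corollary 4.3.** *Take the extremal given by Theorem 3.1 or Theorem 3.5. Let $y^0\in D(A)$, and assume either that $z\in D(A^*)$, or that $S(t)$ is a group and $\bar y(T)\in D(A)$. Assume further that Theorem 4.2 applies, or that Theorem 4.1 applies and $\bar{\mathbf x}$ has a one-sided derivative somewhere. Then $\mathcal H(t)$ exists and equals zero for every $t\in[0,T]$.*

**Proof.** Both $0$ and $T$ are regular, so $\mathcal H$ exists and is constant by Theorem 2.2. Under Theorem 4.2 the control is continuous, so $\bar{\mathbf x}$ has a right derivative at $0$. In either case conclusion (b) of Theorem 3.1 identifies the constant. ■

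**Example 4.4.** Let $\Omega\subset\mathbb R^n$ be bounded and smooth, let $\omega\subset\Omega$ be open, and consider

$$w_{tt}-\Delta w+\varphi(w)=1_\omega u$$

in $E=H^1_0(\Omega)\times L^2(\Omega)$, with $F=L^2(\omega)$. Let the initial state and the point target belong to $D(A)$.

Suppose first that $n\le2$, $\varphi''$ is bounded, and $f_0$ depends only on $u$. Take $|\cdot|_*$ to be the $L^4$ norm of the first component. The inequality $\|w\|_{L^4}^2\le C\|w\|_{H^1}\|w\|_{L^2}$ shows that Theorem 4.1(b) applies. Thus every extremal has a constant Hamiltonian, defined at all times, for any bounded control set.

Suppose next that $n=3$, $\varphi(w)=w^3$, $U$ is the unit ball, and $f_0=1+\|u\|^2/2$. The form $H_{yy}$ is $\phi\mapsto-6\int p_2w\phi^2$, where $p_2$ is the second component of $p$. It is compact on $H^1_0$ because $p_2w\in L^{3/2}$. Also $H_{yu}=0$.

Assume that the linear wave equation is exactly controllable from $\omega$ in the optimal time $T$. Multiplication by $w(t)^2$ is compact from $H^1_0$ to $L^2$ and norm continuous in $t$. The controllability Gramian of the linearized system is therefore a compact perturbation of an invertible operator. The controls it uses are bounded in time, so (FC) holds. By Corollary 4.3, either the multiplier of Theorem 3.1 has $\mu=0$, or its Hamiltonian exists and vanishes throughout $[0,T]$.

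## 5. Reversibility and the Terminal Condition

We show now that the group hypothesis in (R3) cannot be omitted. Consider

$$y'=Ay+Bu,\qquad y(0)=0, \tag{5.1}$$

with $B:F\to E$ bounded. Assume that the system is exactly controllable in time $T_0$, that is,

$$\Lambda=\int_0^TS(s)BB^*S(s)^*\,ds \tag{5.2}$$

is invertible for $T\ge T_0$. This is the basic situation in which the finite codimension condition holds for a point target. Since $\|B^*S(s)^*z\|\le C\|z\|$ on $[0,T_0]$, there is $c>0$ with

$$\int_0^{T_0}\|B^*S(s)^*z\|\,ds\ge c\|z\|. \tag{5.3}$$

Put $Q=\frac12\big(S(T)BB^*S(T)^*-BB^*\big)$.

**Lemma 5.1.** *Every $S(t)^*$ is injective. For $T\ge T_0$, $\Lambda D(A^*)$ is a closed subspace of $D(A)$ in the graph norm. If $S(t)$ does not extend to a group, this subspace is proper, and $-\lambda$ is an eigenvalue of $A$ for all large $\lambda$.*

**Proof.** Splitting the integral in (5.3) at $t$ gives $c\|z\|\le Ct\|z\|+C\|S(t)^*z\|$. This proves injectivity for small $t$, hence for all $t$.

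For $z,z'\in D(A^*)$, integrate the derivative of $\langle B^*S(s)^*z,B^*S(s)^*z'\rangle$ over $[0,T]$. The result is

$$\langle\Lambda A^*z,z'\rangle+\langle\Lambda z,A^*z'\rangle=2\langle Qz,z'\rangle.$$

Thus $\Lambda z\in D(A)$, and $-A$ extends the operator $A_1=(\Lambda A^*-2Q)\Lambda^{-1}$ with domain $\Lambda D(A^*)$. This operator is a bounded perturbation of one similar to $A^*$, so it is a generator and in particular closed.

For large $\lambda$, $\lambda-A_1$ is onto. If its extension $\lambda+A$ is injective for one such $\lambda$, then $-A=A_1$. In that case both $A$ and $-A$ are generators, and $S(t)$ extends to a group. ■

**Theorem 5.2.** *Consider the time optimal problem $(f_0=1)$ for the exactly controllable system* (5.1), *with $\|u(t)\|\le1$ and a point target $\bar y$.*

(a) *Suppose $S(t)$ extends to a group. For every $\bar y\in D(A)$ with finite optimal time $T\ge T_0$, there is a multiplier with $\mu\ge0$ and $z\ne0$ such that $\mathcal H(t)=0$ for all $t\in[0,T]$.*

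(b) *Suppose it does not. Then there is a target $\bar y\in\bigcap_kD(A^k)$, with finite optimal time $T>T_0$, such that $\mathcal H(T)>0$ for every $(\mu,z)\ne0$ with $\mu\ge0$ satisfying* (1.3) *and* (1.4).

**Proof.** The set $R_t$ of states reachable at time $t$ is closed, bounded and convex, with support function $\int_0^t\|B^*S(s)^*\zeta\|\,ds$. It increases with $t$, is locally Lipschitz in $t$ for the Hausdorff distance, and has $0$ as an interior point for $t\ge T_0$. In particular, optimal times are attained.

(a) If $\bar y$ were interior to $R_T$, comparison of support functions would put it in $R_t$ for some $t<T$. Hence some $-z\ne0$ supports $R_T$ at $\bar y$. With $p(t)=S(T-t)^*z$, this means

$$\langle z,\bar y\rangle=-\int_0^T\|B^*p(t)\|\,dt, \tag{5.4}$$

which is equivalent to (1.4). Choose $\mu=\|B^*p(0)\|$, so that $\mathcal H(0)=0$. Here $r=0$, and Theorem 2.2(b) applies on $[0,T]$.

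(b) Take an eigenvalue $-\lambda$ with $c\lambda>\|B\|$. Let $\bar y$ be an eigenvector, scaled to lie on the boundary of $R_{2T_0}$, and let $\zeta\ne0$ support $R_{2T_0}$ there. If the optimal time were at most $T_0$, then $B^*S(s)^*\zeta$ would vanish on $[T_0,2T_0]$. By (5.3) we would have $S(T_0)^*\zeta=0$, contrary to Lemma 5.1. So $T>T_0$.

Every multiplier satisfies (5.4). Therefore

$$\mathcal H(T)=\mu-\lambda\langle z,\bar y\rangle-\|B^*z\|\ge\mu+(c\lambda-\|B\|)\|z\|>0.\qquad■$$

For quadratic cost we can identify all the targets at which the Hamiltonian is conserved.

**Theorem 5.3.** *For the exactly controllable system* (5.1), *fix $T\ge T_0$ and minimize $\frac12\int_0^T\|u\|^2dt$ subject to $y(T)=\bar y\in D(A)$. Let $(1,z)$ be the multiplier. Then $\mathcal H(T)\ge\mathcal H(0)$, with equality if and only if $z\in D(A^*)$. If $S(t)$ does not extend to a group, the inequality is strict on an open dense set of targets in $D(A)$.*

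**Proof.** We have $u=-B^*p$ and $z=-\Lambda^{-1}\bar y$. The control is bounded, so Section 2 applies with $U$ a large ball. By Theorem 2.2(a),

$$\mathcal H(T)-\mathcal H(0)=\langle z,A\bar y\rangle+\langle Qz,z\rangle$$

is a nonnegative quadratic form in $\bar y\in D(A)$. If it vanishes at $\bar y$, its polar form vanishes on $(\bar y,x)$ for all $x\in D(A)$. This gives $|\langle z,Ax\rangle|\le C\|x\|$, so $z\in D(A^*)$. The converse is Theorem 2.2(b). The zero set of the form is thus $\Lambda D(A^*)$, and Lemma 5.1 gives the last assertion. ■

**Example 5.4.** Let $E=F=L^2(0,\infty)$, $S(t)y(x)=y(x+t)$ and $B=I$. The system is $y_t=y_x+u$, and $D(A)=H^1(0,\infty)$. Consider the time optimal problem with $\|u(t)\|\le1$ and a nonzero target $\bar y\in D(A)$.

Since $\|y(t)\|\le t$ and $S(t)S(t)^*=I$, the optimal time is $T=\|\bar y\|$. The optimal control is $u(t)=S(T-t)^*\bar y/T$, and $y(t)=tu(t)$. By (5.4) the costate is $p=-\n u\,u$ for a constant $\nu\ge0$.

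For $t<T$ the function $u(t)$ has a jump of size $\bar y(0)/T$ at $x=T-t$. Consequently, for $0\le t\le T$,

$$\langle u(t),S(\tau)u(t)\rangle=1-\frac{\bar y(0)^2}{2T^2}\,\tau+o(\tau).$$

The Hamiltonian exists at all times, and

$$\mathcal H(t)=\mu-\nu+\nu\,\frac{\bar y(0)^2}{2T^2}\,t.$$

Its values at $0$ and $T$ are given by the classical formula, so no other definition of the Hamiltonian would restore conservation. If $\bar y(0)^2>2\|\bar y\|$, as for $\bar y(x)=e^{-ax}$ with $a>2$, then $\mathcal H(T)>0$ for every nontrivial multiplier. The condition $\mathcal H(0)=0$ remains valid, with $\mu=\nu$.

## 6. An Extremal with Decreasing Hamiltonian

Theorem 3.1 uses optimality but not (2.7). Theorem 2.2 uses (2.7) but not optimality. We show that one cannot dispense with both.

**Theorem 6.1.** *There is a fixed-time problem with a unitary group, $f(y,u)=u$, and a cost that is strongly convex in $u$ with $\partial_yf_0$ Lipschitz, which has an extremal with $\mu=1$ and the following properties.*

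(i) *$y(0)$ and $y(T)$ belong to $\bigcap_kD(A^k)$, and state and cost have one-sided derivatives at $0$ and $T$.*

(ii) *$y$ is Hölder continuous with exponent $1/2$.*

(iii) *$\mathcal H(T)<\mathcal H(0)$.*

**Proof.** Let $E=F=L^2(\mathbb R/2\pi\mathbb Z)$, let $A=\partial_x$, let $U$ be a large ball, and take $T>\pi$. Put

$$f_0(y,u)=\int_0^{2\pi}\big(\tfrac12u^2+\cos y\big)\,dx.$$

Write $y(t,x)=\eta(t,\xi)$ with $\xi=x+t$, so that $u=\eta_t$. With $\mu=1$ and $p=-u$, conditions (1.3) and (1.4) reduce to the pendulum equation $\eta_{tt}=-\sin\eta$ for each $\xi$. This is the Euler equation of

$$J(\eta)=\int_0^T\big(\tfrac12\eta_t^2+\cos\eta\big)\,dt.$$

Since $T>\pi$, the second variation of $J$ at $0$ takes negative values on $H^1_0(0,T)$. A minimizer $\eta^*$ in this space is therefore a solution with $J(\eta^*)<J(0)$.

Choose a smooth function $a$ on $[0,2\pi]$, equal to $\eta^*_t(0)$ near $0$ and to $0$ near $2\pi$. For $0\le\xi<2\pi$ let $\eta(\cdot,\xi)$ be the solution with $\eta(0,\xi)=0$ and $\eta_t(0,\xi)=a(\xi)$, and extend it periodically in $\xi$.

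Then $y(0)=0$. The function $y(T)$ is smooth on the circle, because $\eta(T,\xi)$ vanishes near both ends of $[0,2\pi]$. The control is continuous in $t$ with values in $F$. This proves (i). Each $y(t)$ is smooth except for at most one jump, which moves at unit speed; this proves (ii).

The term $h=\int(\cos\eta-\frac12\eta_t^2)\,d\xi$ is constant, by conservation of the pendulum energy. Moreover, $\frac d{d\xi}J(\eta(\cdot,\xi))=\eta_t(T,\xi)\eta_\xi(T,\xi)$. Hence

$$\mathcal H(T)-\mathcal H(0)=\langle p(T),Ay(T)\rangle=-\int_0^{2\pi}\eta_t(T,\xi)\eta_\xi(T,\xi)\,d\xi=J(\eta^*)-J(0)<0.\qquad■$$

In this example, (4.2) holds for the norm of $E$ with $O(\tau)$ in place of $o(\tau)$, so that condition is sharp. Also, (FC) holds for the point target $y(T)$, and the multiplier is unique up to a positive factor because the control is interior to $U$. The extremal satisfies the maximum principle of [FF], while Theorem 3.1 and Remark 3.4 show that it is not optimal.
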